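# Preserving the Direction of Exposure–Health Associations in Misspecified Distributed Lag Non-Linear Models with Gaussian Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed, non-linear effects of air pollution are estimated with two classes of distributed lag non-linear model (DLNM). The adaptive cumulative exposure model (ACE-DLNM) applies one curve to a weighted sum of past exposures. The distributed response function model (DRF-DLNM) adds one curve per lag. We ask whether either can make an exposure look protective when the true risk is nondecreasing at every lag. We study unpenalized population fits with Gaussian exposure and no covariates, under Gaussian, Poisson and negative binomial likelihoods. If no two lags are negatively correlated, every ACE-DLNM fit has nonnegative weights and a nondecreasing curve, however badly the model is misspecified. This condition on the correlations is necessary. Under the same condition, the overall curve of the DRF-DLNM is guaranteed to be nondecreasing only when the lags are independent. Under first-order autoregression, it fails to be nondecreasing for every threshold effect of a weighted average of two or more lags. The failures of the DRF-DLNM hold at all effect sizes for Gaussian likelihoods and at small effect sizes for count likelihoods. In a continuous-lag limit we obtain the resulting spurious J-shape explicitly.

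## 1 Introduction

The shape of an exposure-response curve matters for public health decisions. A decreasing segment suggests a protective effect, and a negative lag weight suggests mortality displacement. The minimum of the curve often serves as the reference level for attributable burden (Gasparrini et al., 2015). It is therefore important to know whether a model can produce such features when the true association has none.

Two classes of model are in use, and we adopt the names given to them by Pan et al. (2025). The DRF-DLNM is additive over lags (Gasparrini et al., 2010; Gasparrini, 2014). It is usually summarized by its *overall curve*, the fitted effect of holding exposure at one level throughout the lag window. The ACE-DLNM forms an adaptive cumulative exposure (ACE) and passes it through a single response function, the ACERF (Wilson et al., 2022; Pan et al., 2025).

Comparisons of the two classes under misspecification have relied on simulation. Pan et al. (2025) found that each can perform poorly when the other generates the data. Pan et al. (2026) examined their biases with several pollutants and proposed selection and stacking. Neither study determines whether a misspecified fit keeps the direction of the association.

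Existing theory covers neighbouring cases. With Gaussian regressors, an index direction survives a wrong link, provided that the truth has a single index (Brillinger, 1983; Li and Duan, 1989). With independent inputs, the least squares main effects of a monotone function are monotone (Beccacece and Borgonovo, 2011). Hu et al. (2023) note that this conclusion is unavailable under dependence. That leaves open the overall curve, in which errors at different lags might cancel.

In this paper, we answer the question for unpenalized population fits with Gaussian exposure and no covariates. Suppose that the true risk is nondecreasing at every lag.

1. If no correlation is negative, the ACE-DLNM recovers the direction at every lag and exposure level, with no shape constraint imposed. One negative correlation destroys this guarantee.
2. Among exposures with no negative correlation, the overall curve of the DRF-DLNM has such a guarantee exactly when the lags are independent.
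3. Under first-order autoregression with positive correlation, the overall curve decreases somewhere for every threshold ACERF and all nonnegative weights on at least two lags.
4. In a continuous-lag limit of that setting, it decreases on an explicit half-line, which extends arbitrarily far to the right as the threshold rises.

The first result holds at any effect size under all three likelihoods. The failures of the DRF-DLNM are proved for least squares, which we show to be the small-effect limit of the count models. To our knowledge, these are the first results on the shape of either fit under misspecification.

## 2 Population Fits

Let $X=(X_0,\dots,X_L)^\top$ contain the exposures at lags $0,\dots,L$, with $L\ge1$. Let $Y$ be the response, $\mu(X)=\mathrm E(Y\mid X)$, and $\eta_0=g(\mu)$ for a link $g$. Inequalities between vectors or matrices are entrywise. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

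### 2.1 Conditions

(a) $X\sim\mathcal N(0,R)$, where $R$ is a positive definite correlation matrix.

(b) The working likelihood is Gaussian with identity link, or Poisson or negative binomial with log link. The variance functions are $V(m)=1$, $m$ and $m+m^2/\theta$, with $\theta>0$ fixed.

(c) The truth is *harmful*: $\eta_0$ is Borel, nonconstant, nondecreasing in each coordinate, and of at most linear growth.

If a transformation such as the logarithm is needed for Condition (a), the ACE is formed on the transformed scale.

### 2.2 The ACE and DRF Fits

A misspecified likelihood targets the maximizer of the expected log-likelihood (White, 1982). Equivalently, the target minimizes

$$
\mathcal D(\eta)=\mathrm E\, d\{\mu(X),g^{-1}(\eta(X))\},\qquad d(\mu,m)=\int_m^\mu\frac{\mu-v}{V(v)}\,dv .
$$

An *ACE fit* minimizes $\mathcal D$ over $\eta(x)=f(w^\top x)$, with $w\ne0$ and $f$ measurable. The *DRF fit* minimizes $\mathcal D$ over the class $\mathcal A$ of functions $\sum_l\psi_l(x_l)$ with measurable $\psi_l$. Its overall curve is

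$$
\Psi(x)=\sum_{l=0}^L\psi_l(x),\qquad x\in\mathbb R .
$$

Web Appendix B shows that the DRF fit exists and that $\Psi$ is unique. Fitted curves are identified when they agree almost everywhere.

## 3 Monotonicity of the ACE-DLNM

**Proposition 1.** *Assume Conditions (a) and (b).*

*(i) If $R\ge0$ and the truth is harmful, an ACE fit exists. Every ACE fit has $w\ge0$ and nondecreasing $f$, after replacing $\{w,f(\cdot)\}$ by $\{-w,f(-\,\cdot)\}$ if necessary.*

*(ii) If $R\ge0$, then for each $w\neq0$ there is a $\widetilde w\ge0$, depending only on $w$ and $R$, such that $\mathrm E(\mu\mid \widetilde w^\top X)$ dominates $\mathrm E(\mu\mid w^\top X)$ in the convex order for every harmful truth.*

*(iii) If $R$ has a negative entry, there is a harmful truth in $\mathcal A$ for which every ACE fit has a non-monotone $f$.*

Web Appendix A gives the proof. The sign constraint of Pan et al. (2025), here $\sum_lw_l>0$, selects the version in part (i). Thus, under the log link, every lag-specific and overall rate ratio for an increase in exposure is at least one. The truth may have a different curve at each lag and interactions of any order.

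The proof uses Gaussian interpolation as in Slepian (1962) and Pitt (1982). The latter showed that $R\ge0$ characterizes association of Gaussian variables. A related replacement of a linear score by a monotone one, through cone projection and Gaussian reflection, appears in Appendix F.3.1 of the preprint *Dimension Reduction for Comparison and Optimization*.

## 4 Overall Curve of the DRF-DLNM

We now let the truth be an ACE-DLNM, $\eta_0(x)=\alpha+\varepsilon f(w^\top x)$ with $\varepsilon>0$. The weights lie in

$$
\mathcal W=\Big\{w\ge0:\ \textstyle\sum_lw_l=1,\ \text{at least two entries are positive}\Big\}.
$$

The true linear predictor under sustained exposure at level $x$ is then $\alpha+\varepsilon f(x)$. We call $f$ a *threshold ACERF* with threshold $\tau$ if it is nondecreasing, zero below $\tau$, not identically zero, and of at most linear growth. The *hinge* $f(a)=(a-\tau)_+$ is an example.

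### 4.1 Representation

Assume $R\ge0$, and put $r=Rw$ and $\sigma^2=w^\top Rw$. For $w\in\mathcal W$ we have $0\le r_l<\sigma<1$. Expand $f(\sigma z)=\sum_k\hat f_kH_k(z)$ in the orthonormal Hermite polynomials. Let $\circ k$ denote an entrywise power.

**Proposition 2.** *Assume Conditions (a) and (b), $R\ge0$ and $w\in\mathcal W$.*

*(i) If $\mathrm Ef(\sigma Z)^2<\infty$, the least squares DRF fit to $f(w^\top X)$ has the smooth overall curve*

$$
\Psi_f(x)=\hat f_0+\sum_{k\ge1}\hat f_k\,\sigma^{-k}c_k\,H_k(x),\qquad c_k=\mathbf 1^\top(R^{\circ k})^{-1}r^{\circ k}. \tag{1}
$$

*(ii) Let $f\ge0$ have at most linear growth, and let $\Psi$ be the overall curve for the truth $\alpha+\varepsilon f(w^\top x)$. Under the Gaussian likelihood, $\Psi=\alpha+\varepsilon\Psi_f$. Under either count likelihood, $\{\Psi(Z)-\alpha\}/\varepsilon\to\Psi_f(Z)$ in probability as $\varepsilon\downarrow0$.*

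Part (i) applies the classical Hermite diagonalization (Lancaster, 1957) to the best additive approximation (Stone, 1985). Both parts are proved in Web Appendix B.

Limits of nondecreasing functions are nondecreasing. Hence, if $\Psi_f$ decreases on an interval, the overall curve of the count model also fails to be nondecreasing for all sufficiently small $\varepsilon$.

### 4.2 General Autocorrelation

**Proposition 3.** *Assume Conditions (a) and (b) and $R\ge0$.*

*(i) If $R=I$, the overall curve is nondecreasing for every harmful truth.*

*(ii) If $R\ne I$, then for almost every $w\in\mathcal W$ there is a hinge $f$ for which $\Psi_f$ strictly decreases on some interval.*

*(iii) Suppose $R_{lm}=\rho_{|l-m|}$, where $1=\rho_0>\rho_1\ge\dots\ge\rho_L>0$ and $\log\rho_h$ is convex in $h$. Then the conclusion of (ii) holds for every $w\in\mathcal W$.*

Web Appendix C gives the proof. Part (iii) covers simple moving averages of a sum of independent, positively correlated first-order autoregressions, with or without added white noise.

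The exceptional set in part (ii) can be nonempty. Take two independent pairs of lags, each with correlation $\rho$, and $w\propto(1,1,\rho,\rho)$. Then $c_k=2^{1-k}$. In the notation of (2) below, $\Psi_f=2G(\cdot,1/2)-\hat f_0$, which is nondecreasing whenever $f$ is.

### 4.3 Autoregressive Exposure

For first-order autoregression, the failure requires no special choice of threshold ACERF.

**Proposition 4.** *Assume Condition (a) with $R_{lm}=\rho^{|l-m|}$ and $0<\rho<1$. Let $w\in\mathcal W$.*

*(i) For every threshold ACERF $f$, the curve $\Psi_f$ strictly decreases on some interval.*

*(ii) Suppose two positive weights are at least two lags apart. For any levels $x_1<x_2$, there is a hinge $f$ with $\Psi_f(x_2)<\Psi_f(x_1)$.*

Web Appendix D gives the proof. Part (ii) includes the contrast between the lower and upper quartiles, which Pan et al. (2025) use to compare the two models.

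### 4.4 Continuous Exposure Process

The decrease can be located when the lags form a fine grid. For $0\le\lambda<\sigma$, put $s_\lambda=(\sigma^2-\lambda^2)^{1/2}$ and

$$
G(x,\lambda)=\mathrm Ef(\lambda x+s_\lambda Z)=\sum_{k\ge0}\hat f_k(\lambda/\sigma)^kH_k(x). \tag{2}
$$

Thus $G(\cdot,r_l)$ is the regression of $f(w^\top X)$ on lag $l$ alone.

Fix $\kappa>0$ and let $L\to\infty$ with $\rho=e^{-\kappa/L}$. Suppose $\sum_lw_l\delta_{l/L}$ converges weakly to a probability measure $\omega$ on $[0,1]$ that is not a point mass. Define

$$
A(u)=\int\{1-e^{-\kappa(u-v)}\}_+\,\omega(dv),\qquad B(u)=\int\{1-e^{-\kappa(v-u)}\}_+\,\omega(dv),
$$

and $r(u)=\int e^{-\kappa|u-v|}\omega(dv)$. The ratio $\pi=A/(A+B)$ is a distribution function on $[0,1]$. In the limit, $G$ is defined with $\sigma^2=\int r\,d\omega$.

**Proposition 5.** *In this limit of the setting of Proposition 4, let $f$ be a threshold ACERF with threshold $\tau$. Then $\Psi_f$ converges locally uniformly, together with its derivative, to*

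$$
\Psi_\infty(x)=\int_0^1\Big[G(x,\lambda)+(1-\lambda)\,\partial_\lambda G(x,\lambda)\Big]_{\lambda=r(u)}\,d\pi(u). \tag{3}
$$

*Moreover, $\Psi_\infty(-\infty)=0$, and $\Psi_\infty'(x)<0$ whenever*

$$
x\le\min\{e^{-\kappa}(\tau-2e^\kappa),\ e^{\kappa}(\tau-2e^\kappa)\}. \tag{4}
$$

Web Appendix E gives the proof. Since $\mathrm E\Psi_\infty(Z)=\mathrm Ef(\sigma Z)>0$, the curve first falls below its baseline and later rises above it. The bound (4) depends on neither the weights nor the shape of $f$ above its threshold.

## 5 Example: A Spurious J-Shape

Take $\kappa=2$. Let $\omega$ put mass $1/4$ at each end of the window and spread the remainder uniformly. Direct integration gives $r(u)\equiv1/2$ and $\sigma^2=1/2$. For the hinge, with $z=(\lambda x-\tau)/s_\lambda$,

$$
G=(\lambda x-\tau)\Phi(z)+s_\lambda\phi(z),\qquad \partial_\lambda G=x\Phi(z)-\lambda\phi(z)/s_\lambda .
$$

Substituting $\lambda=s_\lambda=1/2$ in (3) gives

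$$
\Psi_\infty(x)=(x-\tau)\,\Phi(x-2\tau).
$$

The true curve is zero below $\tau$, whereas the fitted curve is negative at every such level.

Let $\tau=1$, one standard deviation above the mean daily exposure. The fitted curve decreases up to $x\approx0.49$, the 69th percentile of exposure, where it is about $-0.033$. The true average excess in the linear predictor is $\mathrm Ef(\sigma Z)\approx0.025$. The spurious benefit therefore exceeds the whole average effect. Measuring the average excess from the fitted minimum overstates it by a factor of about 2.3.

## 6 Discussion

The two classes of DLNM respond differently to misspecification. With nonnegatively correlated Gaussian exposure, a negative weight or a decreasing segment in the population ACE fit shows that the truth is not harmful. A decreasing segment in the overall curve of the DRF fit does not show this unless the lags are independent. This suggests fitting an unconstrained ACE-DLNM as a check when a DRF-DLNM indicates a protective range.

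Proposition 1 concerns direction only, and the ACE fit may still be far from the truth. Outside the example, the decrease in the overall curve may be small or may lie in a tail. For counts, we have not quantified how small the effect must be. Our results do not cover roughness penalties, sampling error, covariate adjustment, or an ACE formed from non-Gaussian exposures. In particular, they do not show that any published J-shape is an artefact.

## Web Appendix A: Proof of Proposition 1

Throughout the appendices, $C$ denotes a positive constant that may change from line to line.

### A.1 Profiling

In this appendix, scale $w$ so that $w^\top Rw=1$, and put $U=w^\top X$ and $r=Rw$. Then $X=rU+N$, where $N\sim\mathcal N(0,R-rr^\top)$ is independent of $U$. Hence

$$
\mathrm E(\mu\mid U)=m_w(U),\qquad m_w(u)=\mathrm E\mu(ru+N).
$$

Choose $\Gamma$ with $\Gamma''=1/V$, so that $d(\mu,m)=\Gamma(\mu)-\Gamma(m)-\Gamma'(m)(\mu-m)$. Put $J(w)=\mathrm E\Gamma\{m_w(U)\}$. Conditioning on $U$ gives

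$$
\mathcal D\{f(w^\top\cdot)\}=\mathrm E\Gamma(\mu)-J(w)+\mathrm E\,d\{m_w(U),g^{-1}(f(U))\}.
$$

The ACE fits are therefore the pairs in which $w$ maximizes $J$ and $f=g(m_w)$.

A coordinatewise monotone function is continuous almost everywhere. Represent $N$ as $(R-rr^\top)^{1/2}$ times a fixed standard normal vector. Since $rU+N$ has a density, dominated convergence shows that $J$ is continuous on the ellipsoid $w^\top Rw=1$. A maximizer thus exists.

### A.2 A Comparison Identity

Each distributional derivative $\partial_l\mu$ is a nonnegative measure. Let $S\neq\emptyset$ be the set of lags for which it is nonzero. Then $\mu$ is almost everywhere a function of $x_S$.

**Lemma A.** *Let $w,\widetilde w$ be normalized as above, and suppose $\widetilde r=R\widetilde w$ satisfies $\widetilde r\ge|r|$. Then $J(\widetilde w)\ge J(w)$. Equality implies $r_S=\pm\widetilde r_S$.*

*Proof.* We may assume $\widetilde w\ne\pm w$. Put $\Delta=\widetilde r\widetilde r^\top-rr^\top\ge0$ and $\Sigma_t=rr^\top+t\Delta$. The matrices $R-\Sigma_0$ and $R-\Sigma_1$ are positive semidefinite, with kernels spanned by $w$ and $\widetilde w$. Hence $R-\Sigma_t$ is positive definite for $0<t<1$.

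Let $N_t\sim\mathcal N(0,R-\Sigma_t)$, and let $Z,Z'$ be independent standard normal variables. Define

$$
M_t=\sqrt{1-t}\,rZ+\sqrt t\,\widetilde rZ',\qquad m_t(y)=\mathrm E\mu(y+N_t),\qquad j(t)=\mathrm E\Gamma\{m_t(M_t)\}.
$$

As in A.1, $j$ is continuous on $[0,1]$, with $j(0)=J(w)$ and $j(1)=J(\widetilde w)$.

For $0<t<1$, $m_t$ is smooth and satisfies $\partial_tm_t=-\frac12\sum_{i,l}\Delta_{il}\partial_i\partial_lm_t$. For a fixed smooth $h$, Gaussian integration by parts gives

$$
\frac{d}{dt}\mathrm Eh(M_t)=\frac12\sum_{i,l}\Delta_{il}\,\mathrm E\,\partial_i\partial_lh(M_t).
$$

By Condition (c), $m_t$, its derivatives and, for the log link, $1/m_t$ are bounded by $Ce^{C\|y\|}$ locally uniformly in $t$. We may therefore differentiate $j$ under the expectation. The terms containing $\Gamma'$ cancel, leaving

$$
j'(t)=\frac12\sum_{i,l}\Delta_{il}\,\mathrm E\big[\{\Gamma''(m_t)\,\partial_im_t\,\partial_lm_t\}(M_t)\big]. \tag{S.1}
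$$

The function $\partial_lm_t$ is the convolution of $\partial_l\mu$ with a positive density. It is thus positive everywhere if $l\in S$, and zero otherwise. So $j'\ge0$, and $j(0)=j(1)$ forces $\Delta_{il}=0$ for all $i,l\in S$. This gives $r_S=\pm\widetilde r_S$. ∎

### A.3 Proof of Part (ii)

Let $v$ minimize $v^\top Rv-2v^\top|r|$ over $v\ge0$. The optimality conditions are $Rv\ge|r|$ and $v^\top Rv=v^\top|r|$. In particular, $v\ne0$. Put $v_l^*=v_l\,\mathrm{sign}(r_l)$. The Cauchy–Schwarz inequality, followed by $R\ge0$, gives

$$
v^\top Rv=v^{*\top}Rw\le(v^{*\top}Rv^*)^{1/2}\le(v^\top Rv)^{1/2}.
$$

Thus $v^\top Rv\le1$. The vector $\widetilde w=v/(v^\top Rv)^{1/2}$ satisfies $\widetilde w\ge0$ and $R\widetilde w\ge|r|$.

Identity (S.1) also holds for every smooth convex $\Gamma$ with bounded first and second derivatives. These functions determine the convex order, which proves (ii).

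### A.4 Proof of Part (i)

We first show that every maximizer $w$ is supported on $S$. Gaussian integration by parts expresses $\mathrm{Cov}(\mu,\mathbf 1^\top X)$ as the sum over $l$ of $(R\mathbf 1)_l$ times the integral of the density of $X$ against $\partial_l\mu$. This is positive. Hence $\max J>\Gamma(\mathrm E\mu)$, and $m_w(U)$ is nonconstant.

Write $U=U_1+U_2$, where $U_1=\mathrm E(U\mid X_S)$ and $U_2$ is independent of $X_S$. With $h(U_1)=\mathrm E(\mu\mid U_1)$, we have $m_w(U)=\mathrm E\{h(U_1)\mid U\}$. So $h(U_1)$ is nonconstant.

If $U_2\ne0$, then $U_1$ given $U$ is a nondegenerate normal variable. The strict Jensen inequality gives $\mathrm E\Gamma\{h(U_1)\}>J(w)$. Since $U_1$ is itself linear in $X$, this contradicts maximality. Thus $U_2=0$, and $w$ is supported on $S$.

Now take $\widetilde w$ from A.3. By Lemma A, it is also a maximizer and $r_S=\pm\widetilde r_S$. Both weight vectors are supported on $S$, so $R_{SS}w_S=\pm R_{SS}\widetilde w_S$. Hence $w=\pm\widetilde w$. Finally, $\widetilde r\ge0$ makes $m_{\widetilde w}$ nondecreasing.

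### A.5 Proof of Part (iii)

Let $R_{ij}=-\rho<0$. Take $\eta_0(x)=1\{x_i>t\}+1\{x_j>t\}$ with $t$ large, and put $q=\Phi(-t)$. The mean takes three values $\mu_0<\mu_1<\mu_2$ that do not depend on $t$. So $J(w)-\Gamma(\mathrm E\mu)$ lies between two fixed positive multiples of $\mathrm{Var}\,m_w(U)$.

We have $\mathrm{Cov}(\mu,1\{X_i>t\})\ge(\mu_1-\mu_0)q-Cq^2$. By Cauchy–Schwarz, the choice $U=X_i$ gives $\mathrm{Var}\,m_w(U)\ge q/C$.

Suppose instead that $r_ir_j\ge0$. The inequality $\mathrm{Var}\{\mathrm E(U\mid X_i,X_j)\}\le1$ reads

$$
r_i^2+r_j^2+2\rho r_ir_j\le1-\rho^2,
$$

so $r_i^2,r_j^2\le1-\rho^2$. Two copies of $X_l$ that are conditionally independent given $U$ have correlation $r_l^2$. If both exceed $t$, their sum exceeds $2t$. Therefore, uniformly over such $w$,

$$
\mathrm{Var}\,m_w(U)\le C\sum_{l\in\{i,j\}}\mathrm E\{\Pr(X_l>t\mid U)^2\}\le C\,\Phi\Big(-t\sqrt{2/(2-\rho^2)}\Big)=o(q).
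$$

For large $t$, every maximizer thus has $r_ir_j<0$. Then $m_w(u)\to\mu_1$ as $u\to\pm\infty$, while $\mathrm Em_w(U)=\mathrm E\mu<\mu_1$. So $m_w$ is not monotone. ∎

## Web Appendix B: Additive Fits and Proof of Proposition 2

### B.1 Additive Functions

**Lemma B.** *(i) The class $\mathcal A$ is closed under convergence in probability. The overall curve is determined almost everywhere by $\eta\in\mathcal A$, and $\eta_n(X)\to\eta(X)$ in probability implies $\Psi_n(Z)\to\Psi(Z)$ in probability.*

*(ii) If $\eta\in\mathcal A$ is square integrable, so is each of its components.*

*Proof.* (i) Pass to a subsequence along which $\eta_n$ converges almost everywhere. Write $y^{l,x}$ for $y$ with coordinate $l$ replaced by $x$. By Fubini's theorem, there is a $y$ such that $\eta_n$ converges at $y$ and at $y^{l,x}$, for all $l$ and almost all $x$. Now

$$
\psi_{n,l}(x)-\psi_{n,l}(y_l)=\eta_n(y^{l,x})-\eta_n(y),\qquad \sum_l\psi_{n,l}(y_l)=\eta_n(y).
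$$

After constants are moved between components, each component converges almost everywhere. So the limit is additive and the overall curves converge.

A sequence alternating between two representations of one $\eta$ shows that $\Psi$ is well defined. The argument applies within every subsequence, which gives convergence in probability.

(ii) Put $v=\mathrm{Var}(X_l\mid X_{-l})>0$. The Hermite expansion gives $\mathrm E\,\mathrm{Var}\{h(X_l)\mid X_{-l}\}\ge v\,\mathrm{Var}\,h(X_l)$ for bounded $h$. Let $h$ be $\psi_l$ clipped to $[-n,n]$. Clipping does not increase variance, so

$$
v\,\mathrm{Var}\,h(X_l)\le\mathrm E\,\mathrm{Var}(\eta\mid X_{-l})\le\mathrm E\eta^2.
$$

Letting $n\to\infty$ gives $\mathrm E\{\psi_l(Z)-\psi_l(Z')\}^2<\infty$, and hence $\mathrm E\psi_l(Z)^2<\infty$. ∎

### B.2 Existence and Uniqueness

The least squares fit is the projection onto the closed subspace $\mathcal A\cap L^2$. For counts, with $\theta=\infty$ in the Poisson case,

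$$
d(\mu,\mu e^\delta)=\ell_\mu(\delta):=\int_0^\delta\frac{e^v-1}{1/\mu+e^v/\theta}\,dv .
$$

This is strictly convex in $\delta$ and nondecreasing in $\mu$. It satisfies

$$
C^{-1}\min(\mu,1)\min(\delta^2,|\delta|)\le\ell_\mu(\delta)\le\mu\,\delta^2e^{|\delta|}. \tag{S.2}
$$

A minimizing sequence is therefore bounded in $L^1$ of the finite measure $\min(\mu,1)\,d\Pr$. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose running averages converge almost everywhere. The limit is additive by Lemma B. It is a minimizer by convexity and Fatou's lemma, and it is unique by strict convexity.

### B.3 Proof of Proposition 2(i)

By Lemma B(ii), we may expand each $\psi_l$ in Hermite polynomials. Different degrees are orthogonal, and

$$
\mathrm E\{H_k(X_l)H_k(X_m)\}=R_{lm}^k,\qquad \mathrm E\{f(w^\top X)H_k(X_l)\}=\hat f_k(r_l/\sigma)^k .
$$

The Schur product theorem shows that the smallest eigenvalue of $R^{\circ k}$ is at least that of $R$. For $k\ge1$, the normal equations thus give the coefficient vector $\hat f_k\sigma^{-k}(R^{\circ k})^{-1}r^{\circ k}$. Summing its entries gives (1), with $|c_k|\le C\max_lr_l^k$.

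We have $H_k'=\sqrt kH_{k-1}$ and Cramér's bound $|H_k(x)|\le1.09\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Since $\max_lr_l<\sigma$, the series and its derivatives converge locally uniformly. ∎

The same bounds show that $\Psi_f(x)$ and $\Psi_f'(x)$ are continuous linear functionals of $f(\sigma Z)\in L^2$. For $\beta>0$, put

$$
q_\beta(a)=e^{\beta a-\beta^2\sigma^2/2}=\beta^2e^{-\beta^2\sigma^2/2}\int_{\mathbb R} e^{\beta\tau}(a-\tau)_+\,d\tau . \tag{S.3}
$$

The integral converges absolutely in $L^2$. Hence a continuous linear functional that is negative at $q_\beta$ is negative at some hinge. Formula (1) gives

$$
\Psi_{q_\beta}(x)=1+\sum_{k\ge1}c_k\beta^kH_k(x)/\sqrt{k!}. \tag{S.4}
$$

### B.4 Proof of Proposition 2(ii)

The Gaussian case follows from linearity. For counts, let $F=f(w^\top X)\ge0$, and let $\zeta$ be its least squares DRF fit. Write the count fit as $\alpha+\varepsilon u_\varepsilon$. There is a $\gamma>0$ with $\ell_{e^\alpha}(\delta)\sim\gamma\delta^2$ as $\delta\to0$.

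For bounded $u\in\mathcal A$, (S.2) and dominated convergence give $\varepsilon^{-2}\mathcal D(\alpha+\varepsilon u)\to\gamma\|u-F\|_2^2$. Such $u$ are dense in $\mathcal A\cap L^2$ by Lemma B(ii). Optimality of $u_\varepsilon$ and the bound $\mu\ge e^\alpha$ now yield

$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2}\,\mathrm E\,\ell_{e^\alpha}\{\varepsilon(u_\varepsilon-F)\}\le\gamma\|\zeta-F\|_2^2 .
$$

Write $u_\varepsilon-F=v_\varepsilon+v_\varepsilon'$, where $v_\varepsilon$ is the part on the event $|u_\varepsilon-F|\le\varepsilon^{-1/2}$. The last display and (S.2) give

$$
\limsup_{\varepsilon\downarrow0}\|v_\varepsilon\|_2\le\|\zeta-F\|_2,\qquad \|v_\varepsilon'\|_1=O(\varepsilon^{1/2}).
$$

Let $v$ be a weak $L^2$ limit of $v_\varepsilon$ along a sequence $\varepsilon\downarrow0$. Then $u_\varepsilon\to F+v$ weakly in $L^1$. The subspace $\mathcal A\cap L^1$ is closed, hence weakly closed, so $F+v\in\mathcal A$.

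Since $\|v\|_2\le\|\zeta-F\|_2$, uniqueness of the projection gives $v=\zeta-F$. The norm bound then makes the convergence of $v_\varepsilon$ strong. Thus $u_\varepsilon\to\zeta$ in $L^1$, and Lemma B(i) completes the proof. ∎

## Web Appendix C: Proof of Proposition 3

### C.1 Independent Lags

Let $R=I$ and fix $l$. Write $\mu(x,X_{-l})$ for the mean with lag $l$ set to $x$. For almost every $x$, the value $\psi_l(x)$ is the unique minimizer of the strictly convex function

$$
K_x(t)=\mathrm E\,d\Big\{\mu(x,X_{-l}),\ g^{-1}\Big(t+\sum_{m\ne l}\psi_m(X_m)\Big)\Big\}.
$$

Otherwise, by convexity, some rational $t$ would improve the fit on a set of positive measure.

The derivative of $d\{\mu,g^{-1}(\eta)\}$ in $\eta$ is decreasing in $\mu$. Suppose $x<x'$ are two points with the minimizing property and $\psi_l(x)>\psi_l(x')$. Exchanging the two values would not increase $K_x+K_{x'}$, which contradicts uniqueness. So each $\psi_l$ is nondecreasing, proving (i).

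### C.2 A Path Expansion

Let $R\ne I$ and $\bar\rho=\max_{l\ne m}R_{lm}\in(0,1)$. A *path* of length $j\ge0$ is a sequence $(l_0,\dots,l_j)$ of lags with distinct consecutive entries. Its sign is $(-1)^j$, and its value is

$$
R_{l_0l_1}\cdots R_{l_{j-1}l_j}\,r_{l_j}\le\bar\rho^{\,j}.
$$

For $\lambda>0$, let $n_\lambda$ be the sum of the signs of the finitely many paths with value $\lambda$.

Given $\delta>0$, choose $M$ with $\bar\rho^M\le\delta$. With $Q=R^{\circ k}-I$,

$$
(R^{\circ k})^{-1}=\sum_{j<M}(-Q)^j+(-Q)^M(R^{\circ k})^{-1}.
$$

Here $\|Q\|\le L\bar\rho^k$, and $\|(R^{\circ k})^{-1}\|$ is bounded in $k$. Hence, uniformly in $k\ge1$,

$$
c_k=\sum_{\lambda>\delta}n_\lambda\lambda^k+O(\delta^k). \tag{S.5}
$$

The next lemma is related to the result of Sarmanov and Bratoeva (1967) that positive Hermite kernels have moment sequences as coefficients. We argue directly in order to obtain a hinge.

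**Lemma C.** *If some $n_{\lambda_0}$ is negative, then $\Psi_f'(x)<0$ for some hinge $f$ and some $x$.*

*Proof.* For $y\ge0$,

$$
\sum_k\frac{y^kH_k(x)}{\sqrt{k!}}=e^{yx-y^2/2},\qquad \sum_k\frac{y^k|H_k(x)|}{\sqrt{k!}}\le e^{y|x|+y^2/2}.
$$

Differentiate (S.4), insert (S.5) with $\delta=\lambda_0/3$, and set $x=\beta\lambda_0$. This gives

$$
\beta^{-1}e^{-\beta^2\lambda_0^2/2}\,\Psi_{q_\beta}'(\beta\lambda_0)=\sum_{\lambda>\delta}n_\lambda\lambda\, e^{-\beta^2(\lambda-\lambda_0)^2/2}+O(e^{-\beta^2\lambda_0^2/9}).
$$

The sum is finite, so the right side tends to $n_{\lambda_0}\lambda_0<0$ as $\beta\to\infty$. Now apply (S.3). ∎

### C.3 Proof of Part (ii)

Choose $i\ne m$ with $R_{im}=\bar\rho$. Let all weights be positive, and put $\lambda_0=\bar\rho r_m>0$. A path ending at $m$ has value $\lambda_0$ only if its length is one, and $(i,m)$ is such a path.

A given path ending at $l\ne m$ has value $\lambda_0$ only if $r=Rw$ satisfies a nontrivial homogeneous linear equation. There are countably many paths, and $R$ is invertible. So for almost every $w\in\mathcal W$ none of these equations holds. Then $n_{\lambda_0}<0$, and Lemma C applies.

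### C.4 Proof of Part (iii)

The sequence $-\log\rho_h$ is concave, nondecreasing and zero at $h=0$. It therefore equals $\sum_{j=1}^Lb_j\min(h,j)$, with $b_j\ge0$ not all zero. Thus $\log R_{lm}=T_{lm}-b$, where

$$
T_{lm}=\sum_jb_j\,(j-|l-m|)_+,\qquad b=\sum_jjb_j .
$$

The matrix with entries $(j-|l-m|)_+$ is the covariance of linearly independent moving sums of white noise. So $T$ is positive definite. For real $s>0$,

$$
R^{\circ s}=e^{-bs}(\mathbf 1\mathbf 1^\top+sT_s),\qquad T_s=\sum_{n\ge1}s^{n-1}T^{\circ n}/n!,
$$

which is positive definite by the Schur product theorem. All $r_l$ are positive, so

$$
c(s):=\mathbf 1^\top(R^{\circ s})^{-1}r^{\circ s}=e^{bs}\,\frac{\mathbf 1^\top T_s^{-1}r^{\circ s}}{s+\mathbf 1^\top T_s^{-1}\mathbf 1}
$$

is real analytic on $(0,\infty)$. It tends to $1$ as $s\downarrow0$, and $c(1)=\mathbf 1^\top w=1$. For large $s$, the Neumann series converges absolutely and gives $c(s)=\sum_\lambda n_\lambda\lambda^s$.

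Suppose all $n_\lambda\ge0$. Landau's theorem states that a general Dirichlet series with nonnegative coefficients is singular at its abscissa of convergence, if that is finite (Hardy and Riesz, 1915, Theorem 10). The series must therefore converge to $c(s)$ for every $s>0$.

Letting $s\downarrow0$ gives $\sum_\lambda n_\lambda=1$. The $n_\lambda$ are integers, so $c(s)=\lambda^s$ for a single $\lambda\le\max_lr_l<1$. This contradicts $c(1)=1$. Hence some $n_\lambda$ is negative, and Lemma C applies. ∎

## Web Appendix D: Proof of Proposition 4

Summing geometric series verifies that

$$
(R^{\circ k})^{-1}\mathbf 1=(1,\,1-\rho^k,\dots,1-\rho^k,\,1)^\top/(1+\rho^k).
$$

Consequently,

$$
(1+\rho^k)c_k=\sum_{l=0}^Lr_l^k-\sum_{l=1}^{L-1}(\rho r_l)^k. \tag{S.6}
$$

Also $r_0-\rho r_1=(1-\rho^2)w_0$, and similarly at lag $L$. An end lag with zero weight thus cancels from (S.6) and may be deleted. We assume from now on that $w_0,w_L>0$.

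The operator $Ph(x)=\mathrm Eh(\rho x+\sqrt{1-\rho^2}\,Z)$ multiplies $H_k$ by $\rho^k$. By (1), (2) and (S.6),

$$
\Psi_f+P\Psi_f=\sum_{l=0}^LG(\cdot,r_l)-\sum_{l=1}^{L-1}G(\cdot,\rho r_l). \tag{S.7}
$$

For a threshold ACERF, $df$ is a nonzero nonnegative measure on $[\tau,\infty)$, and

$$
G(x,\lambda)=\int\Phi\Big(\frac{\lambda x-a}{s_\lambda}\Big)df(a),\qquad \partial_xG(x,\lambda)=\lambda\int p_\lambda(x,a)\,df(a), \tag{S.8}
$$

where $p_\lambda(x,a)=\phi\{(a-\lambda x)/s_\lambda\}/s_\lambda$.

**Part (i) when $L\ge2$.** Put $\lambda_*=\rho\min_{0<l<L}r_l>0$. Since $w_0,w_L>0$, we have $\lambda_*<r_l$ for every $l$, including the two ends. For $\lambda_*<\lambda<\sigma$, $a\ge\tau$ and $x\le\min(0,\tau/\lambda_*)$,

$$
(a-\lambda x)^2\ge(a-\lambda_*x)^2+(\lambda-\lambda_*)^2x^2,\qquad s_\lambda<s_{\lambda_*}<1 .
$$

Hence $\partial_xG(x,\lambda)\le Ce^{-(\lambda-\lambda_*)^2x^2/2}\,\partial_xG(x,\lambda_*)$. The right side of (S.7) thus has a negative derivative for all sufficiently negative $x$. Since $P$ preserves monotonicity, $\Psi_f$ cannot be nondecreasing. As it is smooth, it strictly decreases on an interval.

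**Part (i) when $L=1$.** Suppose $\Psi_f'\ge0$. Since $\hat f_1>0$ and $c_1=1$, the derivative is bounded away from zero on some interval. As $x\to-\infty$, this fact and (S.8) give

$$
(P\Psi_f)'(x)\ge\exp\Big\{-\frac{\rho^2x^2}{2(1-\rho^2)}-C|x|\Big\},\qquad \partial_xG(x,r_l)\le\exp\Big\{-\frac{r_l^2x^2}{2(\sigma^2-r_l^2)}+C|x|\Big\}.
$$

Here $r_0,r_1>\rho$ and $\sigma<1$, so the second bound is negligible relative to the first. But (S.7) implies $(P\Psi_f)'\le\partial_xG(\cdot,r_0)+\partial_xG(\cdot,r_1)$, a contradiction.

**Part (ii).** The hypothesis gives $L\ge2$ after deletion. Put

$$
D(\beta)=\Psi_{q_\beta}(x_2)-\Psi_{q_\beta}(x_1),\qquad h(y)=(e^{yx_2}-e^{yx_1})e^{-y^2/2}.
$$

By (S.4) and (S.6),

$$
D(\beta)+D(\rho\beta)=\sum_{l=0}^Lh(\beta r_l)-\sum_{l=1}^{L-1}h(\beta\rho r_l).
$$

We have $h(y)>0$ for $y>0$, and $h(\beta r_l)/h(\beta\lambda_*)\to0$ as $\beta\to\infty$. So the right side is eventually negative, and $D$ takes a negative value. Now apply (S.3). ∎

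## Web Appendix E: Proof of Proposition 5

### E.1 The Limit

The kernel $e^{-\kappa|u-v|}$ is Lipschitz. Weak convergence therefore gives $\max_l|r_l-r(l/L)|\to0$ and $w^\top Rw\to\sigma^2$. The kernel has a positive Fourier transform, so it is strictly positive definite on finite signed measures. As $\omega$ is not a point mass, Cauchy–Schwarz gives

$$
e^{-\kappa}\le r(u)\le\max r<\sigma\le1 .
$$

By (S.6), $0\le c_k\le(2+k\kappa)\max_lr_l^k$ and

$$
c_k\to c_k^\infty=\frac{r(0)^k+r(1)^k}{2}+\frac{k\kappa}{2}\int_0^1r(u)^k\,du .
$$

The coefficients $\hat f_k$ are uniformly bounded, and they converge by dominated convergence. Cramér's bound now justifies passing to the limit in (1) and in its derivative, locally uniformly.

The functions $A$ and $B$ are Lipschitz. The first is nondecreasing with $A(0)=0$, and the second is nonincreasing with $B(1)=0$. They satisfy $A+B=1-r>0$ and, almost everywhere, $A'-B'=\kappa r$. So $\pi$ is a Lipschitz distribution function.

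Put $\chi=\pi-1/2$. Differentiating $(1-r)\chi=(A-B)/2$ gives $\kappa r/2=(1-r)\pi'-\chi r'$. Therefore

$$
c_k^\infty=\int_0^1\big[(\chi r^k)'+kr^{k-1}\{(1-r)\pi'-\chi r'\}\big]du=\int_0^1\{r^k+k(1-r)r^{k-1}\}\,d\pi .
$$

Together with (2), this proves (3).

### E.2 The Sign of the Derivative

By (S.8), $G$ and $\partial_\lambda G$ tend to zero as $x\to-\infty$, uniformly for $\lambda$ in the range of $r$. Hence $\Psi_\infty(-\infty)=0$. Differentiating (3) gives

$$
\Psi_\infty'(x)=\iint\Big[p_\lambda\,\{1+\lambda(1-\lambda)\,\partial_\lambda\log p_\lambda\}\Big]_{\lambda=r(u)}\,df(a)\,d\pi(u),
$$

where

$$
\partial_\lambda\log p_\lambda=\lambda s_\lambda^{-4}\big\{s_\lambda^2-(a-\lambda x)(a-\sigma^2x/\lambda)\big\}.
$$

The integrand is negative exactly when

$$
(a-\lambda x)(a-\sigma^2x/\lambda)>s_\lambda^2+\frac{s_\lambda^4}{\lambda^2(1-\lambda)} .
$$

Since $s_\lambda^2\le1-\lambda^2$, the right side is at most $1+2/\lambda^2\le3e^{2\kappa}$. Both $\lambda$ and $\sigma^2/\lambda$ lie in $[e^{-\kappa},e^\kappa]$. So for $a\ge\tau$ and $x$ satisfying (4), each factor on the left is at least $2e^\kappa$. The integrand is then negative throughout, and $\Psi_\infty'(x)<0$. ∎
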